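# Weighted $\ell_p$-Minimization with Many Support Priors: Sharp Gaussian Thresholds and Recovery below the Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed $k$-sparse signal in $\mathbb R^n$ is observed through $m$ Gaussian measurements, and arbitrarily many disjoint support estimates with accuracies $\alpha_j>0$ are given. For $0<p<1$ and $m\gg k+\log n$, we find the sharp threshold of weighted $\ell_p$-minimization for each signal. Among weights that are constant on each estimate, $(\log(1/\alpha_j))^{1-p/2}$ is first-order optimal for all signals at once. Weighted $\ell_1$-minimization needs twice the entropy $H$ of the support. For $p<1$ the threshold has instead the order of a weak-$L^1$ entropy $W\le H$. In the same regime, a thresholding iteration converges linearly from $(2+o(1))W$ measurements. When $W\ge 8k$, stable recovery requires $\Omega(W)$ measurements, for any decoder and any matrix with bounded columns. For signals with nonzero entries of equal magnitude, $H/W$ can be proportional to the number of priors. In particular, there are priors under which $O(k)$ measurements suffice for every fixed $p<1$, while weighted $\ell_1$-minimization needs order $k\log k$.

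**Key Words:** Compressed sensing, weighted $\ell_p$-minimization, support prior, phase transition, optimal weights.

**AMS Subject Classifications:** 90C26, 94A12, 94A20, 60B20

## 1 Introduction

In compressed sensing [2], a vector $x\in\mathbb R^n$ with support $T$ of size $k\ge1$ is to be reconstructed from
$$y=\Phi x+e,\qquad \Phi\in\mathbb R^{m\times n},\quad \|e\|_2\le\varepsilon .\tag{1.1}$$
Estimates of $T$ are often available beforehand, for instance from earlier frames of a video [12]. They can be exploited by the weighted $\ell_p$-minimization
$$\min_{z\in\mathbb R^n}\ \|z\|_{p,\mathrm w}^p:=\sum_{i=1}^n \mathrm w_i|z_i|^p\quad\text{subject to}\quad\|\Phi z-y\|_2\le\varepsilon,\tag{1.2}$$
where $0<p\le1$ and $\mathrm w_i\ge0$. Ge, Chen, Ge and Li [14] gave a sufficient condition for the success of (1.2) with arbitrarily many estimates. Such a condition does not tell how many measurements are actually needed, which weights should be used, or what is gained by combining many priors with $p<1$.

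This paper answers these questions for Gaussian matrices, a fixed support, and $m$ large compared with $k+\log n$. The gain turns out not to be limited to a constant factor.

Give the index $i$ the code length $\lambda_i=\log(1/\alpha_j)$ when it lies in an estimate of accuracy $\alpha_j$, and suppose for the moment that the nonzero entries of $x$ have equal magnitude. Then the measurement counts are governed by
$$H=\sum_{i\in T}\lambda_i\quad\text{for }p=1,\qquad\qquad W=\max_{s>0}\ s\cdot\#\{i\in T:\lambda_i\ge s\}\quad\text{for }p<1 .$$
These are the $L^1$ norm and the weak-$L^1$ norm of the code lengths. They are comparable when the number of priors is bounded, but their ratio can grow linearly with that number. We extend $W$ to arbitrary magnitudes and show that it is attained by a fast algorithm. We also show that, when $W\ge8k$, no stable method improves its order.

Section 2 describes the priors and reviews earlier work. Section 3 states the results, and Section 4 contains the proofs.

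## 2 Weighted $\ell_p$-minimization with several support priors

Let $\widetilde T_1,\dots,\widetilde T_L$ be a partition of $[n]$. The indices not covered by any support estimate are counted as one of the parts. The accuracy of $\widetilde T_j$ is
$$\alpha_j=|T\cap\widetilde T_j|/|\widetilde T_j|,$$
and we assume $\alpha_j>0$. Weights are called *levelwise* if they are constant on each $\widetilde T_j$. Put
$$\lambda_i=\log(1/\alpha_j)\qquad(i\in\widetilde T_j).\tag{2.1}$$
Then $0\le\lambda_i\le\log n$ and $\sum_i e^{-\lambda_i}=k$. The logarithm of the number of supports with these accuracies lies between $H=\sum_{i\in T}\lambda_i$ and $H+k$, so we call $H$ the entropy.

Restricted isometry conditions for (1.2) were obtained in [12, 13, 15] for one estimate and in [14, 19] for several. In [14] the values of the weights enter through a constant $\gamma_L$ that is affine in the ordered weights. This constant is therefore minimized by weights in $\{0,1\}$, and it does not single out graded weights.

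For Gaussian matrices and $p=1$, sharp thresholds are known without priors [8] and with priors [6, 10, 17, 20]. In the sparse limit they lead to the weights $\sqrt{\lambda_i}$ and to about $2H$ measurements.

Less is known for $p<1$. Without priors, $C_1(p)k+pC_2(p)k\log(n/k)$ Gaussian measurements suffice [3], and the order $k+pk\log(n/k)$ is necessary for uniform recovery [11]. In the proportional regime there are bounds [23, 25], sharp thresholds as $m/n\to1$ [25], and replica predictions [26].

Several ideas used below have precedents.

- Successive decoding is known to benefit from unequal amplitudes [9, 16]. Here unequal code lengths play that role.
- Greedy decoders that use priors appear in [22].
- Our algorithm is iterative hard thresholding [1] with decreasing thresholds, as in [18].
- Lemmas 4.4 and 4.5 give a sharp weighted form of the quotient property used in [21]. The first applies a union bound at every scale, as in the generalized random energy model [5]. The second uses a greedy encoder similar to that of [24].
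- The lower bound is a covering argument in the spirit of [7].

## 3 Sharp thresholds, optimal weights and the weak entropy

Except in Theorem 3.4, $\Phi$ has independent $N(0,1/m)$ entries, and the support and the weights are fixed before $\Phi$ is drawn. We say that (1.2) *recovers $x$ with constant $C$* if every minimizer $\hat x$ satisfies $\|\hat x-x\|_2\le C\varepsilon$, for all $\varepsilon\ge0$ and all $\|e\|_2\le\varepsilon$. We say that it *fails at $x$* if $x$ is not the unique minimizer when $\varepsilon=0$.

Any weight vector can be written as
$$\mathrm w_i=\lambda_i^{1-p/2},\qquad\lambda\in[0,\infty)^n.\tag{3.1}$$
For such a $\lambda$ and a signal $x$ with support $T$, define
$$Z(\lambda)=\sum_{i=1}^ne^{-\lambda_i},\qquad H=\sum_{i\in T}\lambda_i,\qquad W(x)=\sup_{\theta>0}\ \frac1\theta\sum_{i\in T:\ x_i^2\le\theta\lambda_i}x_i^2,\tag{3.2}$$
$$K_p(x,\lambda)=\sup_{u\ne0,\ \operatorname{supp}u\subseteq T}\left(\frac{\big(\|x\|_{p,\mathrm w}^p-\|x+u\|_{p,\mathrm w}^p\big)_+}{\|u\|_2^p}\right)^{\frac2{2-p}}.\tag{3.3}$$
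We call $W(x)$ the *weak entropy*. With the convention $0^0=1$, let
$$\gamma=\frac{2-2p}{2-p},\qquad c_p=2\gamma^\gamma(1-\gamma)^{2-\gamma}.\tag{3.4}$$
Thus $c_p\le c_1=2$, $c_{1/2}\approx0.353$, and $c_p\sim p$ as $p\to0$.

The first theorem applies to arbitrary weights.

**Theorem 3.1.** *Let $0<p\le1$ and $0<\xi<1$. There are constants $M$ and $C$, depending only on $p$ and $\xi$, such that the following holds for the weights (3.1) whenever $m\ge M(k+\log n)$.*

*(a) If $p<1$ and $Z(\lambda)\le m/M$, then with probability at least $1-e^{-m/M}$, (1.2) recovers with constant $C$ every $x$ with support $T$ such that $m\ge(1+\xi)c_pK_p(x,\lambda)$.*

*(b) If $Z(\lambda)\ge Mm$ and $m\le(1-\xi)c_pK_p(x,\lambda)$, then (1.2) fails at $x$ with probability at least $1-e^{-m/M}$.*

**Remark 3.1.** Multiplying $\lambda$ by $s>0$ leaves (1.2) unchanged and multiplies $K_p$ by $s$. So the conditions on $Z$ only fix a normalization. Suppose, for example, that the weights are positive with bounded ratios and $n/m\to\infty$. The two values of $s$ that give $Z(s\lambda)=m/M$ and $Z(s\lambda)=Mm$ then have ratio tending to $1$, so (a) and (b) match.

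From now until the end of this section, $\lambda$ is given by (2.1), and we write $K_p(x)=K_p(x,\lambda)$.

**Theorem 3.2.** *Let $0<p\le1$ and $0<\xi<1$. There are constants $M$ and $C$, depending only on $p$ and $\xi$, such that the following holds for every $L$ whenever $m\ge M(k+\log n)$.*

*(a) If $p<1$, then with probability at least $1-e^{-m/M}$, (1.2) with the weights*
$$\mathrm w_i=\big(\log(1/\alpha_j)\big)^{1-p/2}\qquad(i\in\widetilde T_j)\tag{3.5}$$
*recovers with constant $C$ every $x$ with support $T$ such that $m\ge(1+\xi)c_pK_p(x)$.*

*(b) If $m\le(1-\xi)c_pK_p(x)$, then for any fixed levelwise weights, (1.2) fails at $x$ with probability at least $1-e^{-m/M}$.*

*Moreover, $K_1(x)=H$ for every $x$ with support $T$, whereas for $p<1$*
$$W(x)\le K_p(x)\le\min\{H,\ C_pW(x)\},\qquad C_p=\Big(\frac2p+\sqrt{\frac{2-p}{1-p}}\Big)^{\frac2{2-p}}.\tag{3.6}$$

The weights in (b) may be chosen with full knowledge of $x$. They still cannot beat (3.5), which depends only on the accuracies.

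Theorem 3.2 concerns global minimizers of a nonconvex problem. The same order is reached by an iteration that costs $O(mn)$ operations per step. Fix $0<\xi<1$ and put $\zeta=\xi/20$. Start from $x^0=0$, let $\sigma_t=2(\|y\|_2+\varepsilon)(1-\zeta)^t$, and set
$$z^t=x^t+\Phi^{\mathsf T}(y-\Phi x^t),\qquad x_i^{t+1}=\begin{cases}z_i^t,&|z_i^t|>(1+\zeta)\sigma_t\sqrt{2\lambda_i/m},\\0,&\text{otherwise.}\end{cases}\tag{3.7}$$
Stop at the first $t$ with $\sigma_t<800\zeta^{-3}\varepsilon$, if there is one.

**Theorem 3.3.** *There is $M=M(\xi)$ such that, if $m\ge M(k+\log n)$, the following holds with probability at least $1-e^{-m/M}$. For every $x$ with support $T$ such that $m\ge2(1+\xi)W(x)$, and every $\|e\|_2\le\varepsilon$, we have*
$$\|x^t-x\|_2\le\sigma_t$$
*for all $t$ up to and including the stopping time. In particular, the final error is at most $800\zeta^{-3}\varepsilon$ if $\varepsilon>0$, and $x^t\to x$ linearly if $\varepsilon=0$.*

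For the converse, let $X$ be obtained from $x$ by permuting the coordinates uniformly and independently within each $\widetilde T_j$, and attaching independent uniform signs. This preserves the accuracies, $K_p$ and $W$.

**Theorem 3.4.** *Let $\Phi$ be any $m\times n$ matrix whose columns have norm at most $2$, and let $C>0$. Suppose that for each $\varepsilon>0$ there is a map $\Delta:\mathbb R^m\to\mathbb R^n$ such that, with probability at least $1/2$ over $X$,*
$$\|\Delta(\Phi X+e)-X\|_2\le C\varepsilon\quad\text{for all }\|e\|_2\le\varepsilon .$$
*Then $m\log(1+32C)\ge\frac38W(x)-2k$.*

Gaussian columns have norm at most $2$ with high probability when $m\gg\log n$. Hence, if $W(x)\ge8k+\log n$, the optimal number of measurements for stable recovery has order $W(x)$. This order is attained by (1.2) for every fixed $p<1$, and by (3.7).

**Corollary 3.1.** *Let $0<p<1$ be fixed.*

*(a) The maximum of $K_p(x)$ over signals with support $T$ is $H$. Hence, in the sense of Theorem 3.2, the optimal levelwise weights recover all signals on $T$ at the sharp threshold $c_pH$.*

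*(b) If the nonzero entries of $x$ have equal magnitude, then*
$$W(x)=\max_{s>0}s\cdot\#\{i\in T:\lambda_i\ge s\}\ge H/L .$$
*If their magnitudes differ by a factor at most $R$, then $W(x)$ is within a factor $R^2$ of this maximum.*

*(c) Let $|T\cap\widetilde T_j|=2^{L-j}$ and $\alpha_j=2^{-2^j}$ for $1\le j\le L$, and let the nonzero entries of $x$ have equal magnitude. Then $H/W(x)\ge L/2$. As $L\to\infty$, with probability tending to one, $O(k)$ measurements suffice for stable recovery by (1.2) with the weights (3.5), and by (3.7). For any levelwise weights and fixed $0<\xi<1$, weighted $\ell_1$-minimization with $m\le(2-\xi)k\log k$ fails at $x$ with probability tending to one.*

**Remark 3.2.** Stable recovery from $o(H)$ measurements does not contradict counting bounds. At a given noise level, only part of the support has to be identified. As the noise decreases, entries are resolved roughly in decreasing order of $x_i^2/\lambda_i$, and the same measurements are reused at every scale. We make no claim of uniformity over supports, or of sharp constants when $m$ is comparable to $k$.

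## 4 Proofs of the main results

Write $\|\cdot\|=\|\cdot\|_2$, and let $\phi_i$ be the columns of $\Phi$. Put
$$\mu_i=\frac{2\lambda_i}m,\qquad\mu(S)=\sum_{i\in S}\mu_i,\qquad\kappa_p=\Big(\frac2{c_p}\Big)^{1-p/2}=\frac{2-p}{p}\,\gamma^{p-1}.$$

### 4.1 Gaussian estimates and technical lemmas

**Lemma 4.1** ([4, Theorem II.13]). *Let $G$ be an $r\times d$ matrix with independent $N(0,1/m)$ entries, and let $t>0$. Each of the inequalities*
$$\max_{\|z\|=1}\|Gz\|\le\sqrt{r/m}+\sqrt{d/m}+t,\qquad\min_{\|z\|=1}\|Gz\|\ge\sqrt{r/m}-\sqrt{d/m}-t$$
*fails with probability at most $e^{-mt^2/2}$.*

Suppose that $k\le m/M$ and $Z(\lambda)\le m/M$. Define
$$U=T\cup\{i:\lambda_i\le\tfrac12\log M\}.$$
Then
$$|U|\le\frac{2m}{\sqrt M},\qquad|S|\le\frac{m\mu(S)}{\log M}\quad(S\subseteq U^c),\qquad\sum_{S\subseteq U^c}e^{-m\mu(S)/2}\le\prod_i(1+e^{-\lambda_i})\le e^{m/M}.\tag{4.1}$$

**Lemma 4.2.** *Let $0<\eta<1$, let $M$ be large in terms of $\eta$, and let $k,Z(\lambda)\le m/M$. With probability at least $1-3e^{-m\eta^2/16}$, for all $S\subseteq U^c$,*
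$$\big|\|\Phi z\|-\|z\|\big|\le\big(2\sqrt{\mu(S)}+\eta\big)\|z\|\qquad(\operatorname{supp}z\subseteq U\cup S),\tag{4.2}$$
$$\|\Phi_S^{\mathsf T}\Phi u\|\le\big((1+\eta)\sqrt{\mu(S)}+\eta\big)\|\Phi u\|\qquad(\operatorname{supp}u\subseteq U).\tag{4.3}$$

*Proof.* For large $M$, (4.1) gives $\sqrt{|U|/m}\le\eta/2$ and $\sqrt{|S|/m}\le\eta\sqrt{\mu(S)}$. Apply Lemma 4.1 with $t=\sqrt{\mu(S)+\eta^2/4}$ to $\Phi_{U\cup S}$ to get (4.2).

For (4.3), condition on $\Phi_U$ and apply the upper bound of Lemma 4.1 to $Q^{\mathsf T}\Phi_S$, where the columns of $Q$ form an orthonormal basis of the range of $\Phi_U$. By (4.1), the failure probabilities sum to at most $3e^{m/M-m\eta^2/8}$. □

**Lemma 4.3.** *For any $\lambda\in[0,\infty)^n$ we have $W(x)\le K_p(x,\lambda)\le H$ and $K_1(x,\lambda)=H$. If $p<1$, then also $K_p(x,\lambda)\le C_pW(x)$.*

*Proof.* Since $|x_i|^p-|x_i+u_i|^p\le|u_i|^p$, Hölder's inequality gives $K_p\le H$. For $p=1$, equality follows by taking $u_i=-s\,\mathrm w_i\operatorname{sgn}x_i$ with $s>0$ small.

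Next let $S=\{i\in T:x_i^2\le\theta\lambda_i\}$ and $u=-x_S$. The numerator in (3.3) is at least $\theta^{p/2-1}\|x_S\|^2$. Thus $K_p\ge\|x_S\|^2/\theta$, which proves $K_p\ge W$.

For the last claim, discard the indices with $\lambda_i=0$, and assume $W=W(x)>0$. Put $t_i=x_i^2/\lambda_i$, so that $\sum_{t_i\le t}x_i^2\le Wt$ for all $t>0$. Integration by parts gives
$$\sum_{t_i\le\theta}x_i^2t_i^{p/2-1}\le\frac2pW\theta^{p/2},\qquad\sum_{t_i>\theta}x_i^2t_i^{p-2}\le\frac{2-p}{1-p}W\theta^{p-1}.$$
We also have
$$|x_i|^p-|x_i+u_i|^p\le\min\{|x_i|^p,\ |x_i|^{p-1}|u_i|\}.$$
Use the first bound when $t_i\le\theta$. When $t_i>\theta$, use the second bound and the Cauchy–Schwarz inequality. This yields
$$\|x\|_{p,\mathrm w}^p-\|x+u\|_{p,\mathrm w}^p\le\frac2pW\theta^{p/2}+\Big(\frac{2-p}{1-p}W\theta^{p-1}\Big)^{1/2}\|u\|.$$
Choosing $\theta=\|u\|^2/W$ finishes the proof. □

The next two lemmas show that cancelling $\Phi u$ with columns outside $T$ costs about $\kappa_p(m/2)^{1-p/2}\|u\|^p$. The first is the main step.

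**Lemma 4.4.** *Let $0<p<1$ and $0<\kappa<\kappa_p$. There are $\delta>0$ and $M$, depending only on $p$ and $\kappa$, with the following property. If $k,Z(\lambda)\le m/M$, then with probability at least $1-e^{-m/M}$, every $h\in\mathbb R^n$ such that*
$$\|h_{T^c}\|_{p,\mathrm w}^p\le\kappa(m/2)^{1-p/2}\|h_T\|^p\tag{4.4}$$
*satisfies $\|\Phi h\|\ge\delta\|h\|$.*

*Proof.* By (3.4),
$$\gamma^\gamma(1-\gamma)^{2-\gamma}\kappa^{2-\gamma}=(\kappa/\kappa_p)^{2-\gamma}<1.$$
We can therefore fix $a\in(0,1/9)$ and $\beta>0$ so small that, with $\rho=(1-3\sqrt a)^2$ and $\kappa'=\kappa+2\beta$,
$$1-(2\beta\kappa'/\rho)^{1-\gamma}>\gamma^\gamma(1-\gamma)^{2-\gamma}\rho^{\gamma-1}\kappa'\kappa^{1-\gamma}.\tag{4.5}$$
Put $\bar f=(\kappa/a)^{1/p}$. Below we choose $b\in(0,1)$ small, then $\eta$ small, and finally $M$ large. Define the finite sets
$$\mathcal G=\{b(1+\eta)^j:j\ge0\}\cap[b,\bar f],\qquad\mathcal B=\{\beta,2\beta,\dots\}\cap(0,\kappa\bar f^{2-2p}+2\beta].$$

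*Step 1: a union bound at every scale.* For each $S_0\subseteq U^c$, fix an $\eta$-net of the unit sphere of $\mathbb R^{U\cup S_0}$ with at most $(3/\eta)^{|U|+|S_0|}$ points. A *configuration* consists of:

- a set $S_0\subseteq U^c$, a point $v^0$ of its net, and a number $B_0\in\mathcal B$;
- values $g_1>\dots>g_t$ in $\mathcal G$;
- nonempty disjoint sets $S_1,\dots,S_t\subseteq U^c\setminus S_0$;
- vectors $v^j$ supported on $S_j$, with entries $\pm g_j\sqrt{\mu_i}$.

Set
$$r_j=\Phi(v^0+\dots+v^j),\qquad\nu_j=g_j^p,\qquad B_j=B_{j-1}-g_j^{2-p}\mu(S_j).$$
We admit only configurations with $B_t>0$. Define
$$Y_j=\frac1{\nu_j}\Big(\frac{\|r_{j-1}\|^2}{B_{j-1}}-\frac{\|r_j\|^2}{B_j}\Big)+\log\frac{B_{j-1}}{B_j}.$$

The increment $\Phi v^j$ is independent of $r_0,\dots,r_{j-1}$. Its coordinates are independent centered Gaussians with variance $\nu_j(B_{j-1}-B_j)/m$. A Gaussian integral gives
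$$\mathbb E\Big[\exp\Big(-\frac{m\|r_j\|^2}{2\nu_jB_j}\Big)\,\Big|\,r_0,\dots,r_{j-1}\Big]=\Big(\frac{B_j}{B_{j-1}}\Big)^{m/2}\exp\Big(-\frac{m\|r_{j-1}\|^2}{2\nu_jB_{j-1}}\Big).$$
Hence $\mathbb E\exp\big(\frac m2\sum_{j\le t}Y_j\big)=1$. With $S=S_0\cup\dots\cup S_t$, Markov's inequality shows that
$$\sum_{j=1}^tY_j\le(1+\eta)\mu(S)+\eta\tag{4.6}$$
fails with probability at most $\exp\big(-\frac m2((1+\eta)\mu(S)+\eta)\big)$.

The number of configurations with a given $S$ is at most
$$|\mathcal B|\,(3/\eta)^{|U|}\big(3(2|\mathcal G|+1)/\eta\big)^{|S|}.$$
By (4.1), for large $M$ this is at most $|\mathcal B|\exp(m\eta/8+m\eta\mu(S)/2)$. Summing over $S$ with (4.1), we find that (4.6) holds for all configurations, except with probability $|\mathcal B|e^{-m\eta/4}$. Since $m\ge M$, for large $M$ both (4.2) and (4.6) hold with probability at least $1-e^{-m/M}$. We work on this event.

*Step 2: approximation by a configuration.* Let $h\ne0$ satisfy (4.4). For $i\in U^c$ put $f_i=|h_i|/\sqrt{\mu_i}$, and order these indices by decreasing $f_i$. Let $S_0$ be the longest initial segment with $\mu(S_0)\le a$.

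We have $h_{U\cup S_0}\ne0$, since otherwise (4.4) forces $h=0$. Normalize so that $\|h_{U\cup S_0}\|=1$. Then (4.4) gives
$$\sum_{i\in U^c}\mu_if_i^p\le\kappa.\tag{4.7}$$
The maximality of $S_0$ and (4.7) imply $f_i\le\bar f$ outside $U\cup S_0$. Therefore $\|h\|^2\le1+\kappa\bar f^{2-p}$, and it suffices to prove $\|\Phi h\|\ge\beta/2$. Suppose that $\|\Phi h\|<\beta/2$.

Replace $h_{U\cup S_0}$ by a nearest net point $v^0$. By (4.2), this changes $\Phi h$ by at most $4\eta$.

Among the remaining indices, delete those with $f_i<b$. By (4.7), the set $D_j$ of such indices with $2^{-j-1}b\le f_i<2^{-j}b$ satisfies
$$\mu(D_j)\le\kappa(2^{j+1}/b)^p,\qquad\|h_{D_j}\|^2\le\kappa(2^{-j}b)^{2-p}.$$
So (4.2) gives $\|\Phi h_{D_j}\|\le C'(2^{-j}b)^{1-p}$, where $C'$ depends only on $p$. Because $p<1$, the deletion changes $\Phi h$ by at most $\beta/4$ if $b$ is small.

For the other indices, round $f_i$ down to $\mathcal G$ and keep the signs. These indices have total measure at most $\kappa b^{-p}$. By (4.2), the rounding changes $\Phi h$ by at most
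$$2\eta\big(1+\sqrt{\kappa b^{-p}}\big)\sqrt{\kappa\bar f^{2-p}}.$$

We have obtained $v^0,\dots,v^J$, sets $S_0,\dots,S_J$, and values $g_1>\dots>g_J$. By (4.7), $\sum_jg_j^{2-p}\mu(S_j)\le\kappa\bar f^{2-2p}$, so we can choose $B_0\in\mathcal B$ with $\beta\le B_J<2\beta$. For small $\eta$, the estimates above and (4.2) give
$$\|r_J\|\le\beta,\qquad\|r_0\|^2\ge\rho.\tag{4.8}$$
In particular $J\ge1$, because (4.8) with $J=0$ would give $\rho\le\beta^2$, whereas (4.5) gives $\rho>2\beta\kappa'$.

*Step 3: summation over the scales.* Each initial part of this configuration is itself a configuration. Put $\nu_{J+1}=0$, multiply (4.6) by $\nu_t-\nu_{t+1}\ge0$, and sum over $1\le t\le J$. Since $f_i\ge g_1$ on $S_0$ and $f_i\ge g_j$ on $S_j$, (4.7) yields
$$\sum_{j=1}^J\nu_jY_j\le(1+\eta)\Big(\nu_1\mu(S_0)+\sum_{j=1}^J\nu_j\mu(S_j)\Big)+\eta\nu_1\le(1+\eta)\kappa+\eta\bar f^p\le\kappa+\beta$$
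for small $\eta$. The norm terms on the left telescope. Writing $D=\sum_j\nu_j\log(B_{j-1}/B_j)$ and using (4.8), we obtain
$$\rho/B_0+D\le\kappa'.\tag{4.9}$$

Define $g(s)=g_j$ for $B_j<s\le B_{j-1}$. Then
$$\int_{B_J}^{B_0}\frac{g(s)^p}{s}\,ds=D,\qquad\int_{B_J}^{B_0}g(s)^{2p-2}\,ds=\sum_jg_j^p\mu(S_j)\le\kappa.$$
Since $p\gamma=(2-2p)(1-\gamma)$, Hölder's inequality gives
$$\frac{B_0^{1-\gamma}-B_J^{1-\gamma}}{1-\gamma}=\int_{B_J}^{B_0}\Big(\frac{g^p}s\Big)^\gamma\big(g^{2p-2}\big)^{1-\gamma}ds\le D^\gamma\kappa^{1-\gamma}.\tag{4.10}$$
By (4.9) and the weighted arithmetic–geometric mean inequality,
$$B_0\ge\rho/\kappa',\qquad D^\gamma(\rho/B_0)^{1-\gamma}\le\gamma^\gamma(1-\gamma)^{1-\gamma}\kappa'.$$
Multiply (4.10) by $(1-\gamma)B_0^{\gamma-1}$ and use $B_J<2\beta$. The resulting inequality contradicts (4.5). □

**Lemma 4.5.** *Let $0<p\le1$ and $\kappa>\kappa_p$. There is $M=M(p,\kappa)$ with the following property. Suppose that $Z(\lambda)\ge Mm$ and $m\ge M(k+\log n)$, and fix $u$ supported on $T$. With probability at least $1-e^{-m/M}$ there is $v$ supported on $T^c$ such that*
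$$\Phi v=-\Phi u,\qquad\|v\|_{p,\mathrm w}^p\le\kappa(m/2)^{1-p/2}\|u\|^p.$$

*Proof.* We have
$$\inf_{0<\vartheta<2}\frac{2\vartheta^p}{p(2\vartheta-\vartheta^2)}=\kappa_p,$$
with the infimum attained at $\vartheta=\gamma$ for $p<1$ and approached as $\vartheta\to0$ for $p=1$. Choose $\vartheta$, and then a small $\eta>0$, so that $A=2\vartheta(1-\eta)-\vartheta^2(1+\eta)^2$ is positive and
$$(1+\eta)^p\Big(\frac{2\vartheta^p}{pA(1-\eta)^{1-p/2}}+\eta\Big)\le\kappa.\tag{4.11}$$

Let $N(s)=\#\{i:\lambda_i\le s\}$. Since $\int_0^\infty N(s)e^{-s}ds=Z(\lambda)\ge Mm$, some $s\ge0$ satisfies $N(s)\ge\eta Mm\,e^{(1-\eta)s}$. From $\{i\notin T:\lambda_i\le s\}$ take a reserve of $2m$ indices and, disjointly, $m$ batches of a common size
$$N_0\ge\tfrac12\eta Me^{(1-\eta)s}.$$
Put $\Lambda=\log N_0$ and $\mu_*=2\Lambda/m\le2/M$. All selected indices have weight at most $(\Lambda/(1-\eta))^{1-p/2}$, and $\Lambda\ge\log(\eta M/2)$.

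Start with $r=r_0=-\Phi u$ and inspect the batches in turn. If the current batch contains an index $i$ with $\langle\phi_i,r\rangle\ge(1-\eta)\sqrt{\mu_*}\|r\|$, choose one such index, set $v_i=\vartheta\sqrt{\mu_*}\|r\|$, and replace $r$ by $r-v_i\phi_i$.

Each batch is independent of the current residual. For large $\Lambda$, a single column qualifies with probability at least $e^{-(1-\eta)\Lambda}$, so a batch succeeds with conditional probability at least $3/4$. By Hoeffding's inequality and Lemma 4.1, for large $M$ the following all hold with probability at least $1-e^{-m/M}$:

- at least $m/2$ batches succeed;
- all columns have norm at most $1+\eta$, and $\|r_0\|\le(1+\eta)\|u\|$;
- the $m\times2m$ reserve matrix has all $m$ singular values at least $1/4$.

Each success multiplies $\|r\|^2$ by at most $1-A\mu_*$. Since $1-(1-A\mu_*)^{p/2}\ge pA\mu_*/2$, the weighted cost of the chosen coefficients is at most
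$$\Big(\frac\Lambda{1-\eta}\Big)^{1-p/2}\frac{2\vartheta^p\mu_*^{p/2-1}}{pA}\|r_0\|^p=\frac{2\vartheta^p}{pA(1-\eta)^{1-p/2}}\Big(\frac m2\Big)^{1-p/2}\|r_0\|^p.$$
The final residual has norm at most $e^{-A\Lambda/2}\|r_0\|$. Represent it exactly on the reserve by the solution of least norm. This costs at most
$$\Big(\frac{2m\Lambda}{1-\eta}\Big)^{1-p/2}4^pe^{-pA\Lambda/2}\|r_0\|^p\le\eta\Big(\frac m2\Big)^{1-p/2}\|r_0\|^p$$
when $M$, and hence $\Lambda$, is large. Adding the two costs and using (4.11) proves the lemma. □

### 4.2 Proof of Theorem 3.1

(a) Let $z$ be feasible with $\|z\|_{p,\mathrm w}\le\|x\|_{p,\mathrm w}$, and put $h=z-x$. By (3.3),
$$\|h_{T^c}\|_{p,\mathrm w}^p\le\|x\|_{p,\mathrm w}^p-\|x+h_T\|_{p,\mathrm w}^p\le K_p(x,\lambda)^{1-p/2}\|h_T\|^p.$$
So (4.4) holds with $\kappa=\kappa_p(1+\xi)^{p/2-1}<\kappa_p$. Lemma 4.4 gives $\|h\|\le\|\Phi h\|/\delta\le2\varepsilon/\delta$. The set of such $z$ is thus compact, so minimizers exist, and each of them satisfies this bound.

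(b) Choose $\kappa$ with $\kappa_p<\kappa<\kappa_p(1-\xi)^{p/2-1}$. Then $\kappa(m/2)^{1-p/2}<K_p(x,\lambda)^{1-p/2}$, so some fixed $u$ supported on $T$ satisfies
$$\|x\|_{p,\mathrm w}^p-\|x+u\|_{p,\mathrm w}^p>\kappa(m/2)^{1-p/2}\|u\|^p.$$
With $v$ from Lemma 4.5, the vector $x+u+v$ has the same measurements as $x$ and a smaller objective value. □

### 4.3 Proof of Theorem 3.2

Part (a) follows from Theorem 3.1(a), because $Z(\lambda)=k$. The final assertions are contained in Lemma 4.3.

For (b), write the given levelwise weights as $(\lambda_i')^{1-p/2}$. If more than $m$ of them vanish, then a nonzero kernel vector is supported on their indices, and (1.2) fails. Assume that at most $m$ vanish. Let $M_0>1$ be the constant of Theorem 3.1 for the tolerance $\xi/2$.

By Lemma 4.3 and Jensen's inequality, $m\le2H\le2k\log(n/k)$. Since $m/k\ge M$, this gives $n>M_0m$ for large $M$. We can therefore rescale $\lambda'$ so that $Z(\lambda')=M_0m$. As $\lambda'$ is levelwise,
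$$\sum_{i\in T}e^{\lambda_i-\lambda_i'}=Z(\lambda')=M_0m.$$
A second application of Jensen's inequality yields
$$\Gamma:=\sum_{i\in T}(\lambda_i-\lambda_i')_+\le\sum_{i\in T}\log\big(1+e^{\lambda_i-\lambda_i'}\big)\le k\log(1+M_0m/k).$$
Thus $\Gamma/m$ is arbitrarily small when $M$ is large.

In (3.3) we may restrict to $u$ with $|x_i+u_i|\le|x_i|$ for all $i$, since setting the other $u_i$ to zero does not decrease the ratio. Use
$$\lambda_i^{1-p/2}\le(\lambda_i')^{1-p/2}+(\lambda_i-\lambda_i')_+^{1-p/2}$$
and Hölder's inequality to obtain
$$K_p(x,\lambda)^{1-p/2}\le K_p(x,\lambda')^{1-p/2}+\Gamma^{1-p/2}.$$
For large $M$, it follows that $m\le(1-\xi/2)c_pK_p(x,\lambda')$. Theorem 3.1(b) now applies. □

### 4.4 Proof of Theorem 3.3

Put $a=(\zeta^2/100)^2$. Choose $0<\eta\le\sqrt a$ so small that
$$(1+\eta)\big((1+\eta)s+\eta\big)\le(1+\zeta/2)s\qquad\text{for all }s\ge\sqrt a.$$
Take $M$ large and work on the event of Lemma 4.2. Every $\mu_i$ is at most $2/M\le a$. By (4.2), whenever $S\subseteq U^c$ and $\mu(S)\le3a$,
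$$\|\Phi_{U\cup S}\|\le2,\qquad\|I-\Phi_{U\cup S}^{\mathsf T}\Phi_{U\cup S}\|\le15\sqrt a.\tag{4.12}$$

Let $h^t=x^t-x$ and $F_t=\operatorname{supp}(x^t)\setminus U$. We prove by induction that
$$\|h^t\|\le\sigma_t,\qquad\mu(F_t)\le a,\qquad\|h^t_{F_t}\|\le\zeta\sigma_t/60.\tag{4.13}$$
This holds at $t=0$, because $\sigma_0\ge2\|\Phi x\|\ge\|x\|$. Assume (4.13), and suppose that the iteration has not stopped, so that $\varepsilon\le\zeta\sqrt a\,\sigma_t/8$. Put
$$q=z^t-x=(I-\Phi^{\mathsf T}\Phi)h^t+\Phi^{\mathsf T}e.$$

Suppose that $\mu(F_{t+1})>a$. Then some $S\subseteq F_{t+1}$ has $a<\mu(S)\le2a$. On $S$ we have $q=z^t$, so (3.7) gives $\|q_S\|>(1+\zeta)\sqrt{\mu(S)}\,\sigma_t$. On the other hand,
$$q_S=-\Phi_S^{\mathsf T}\Phi h^t_U+\big[(I-\Phi^{\mathsf T}\Phi)h^t_{F_t}\big]_S+\Phi_S^{\mathsf T}e.$$
By (4.2), (4.3) and (4.12),
$$\|q_S\|\le(1+\zeta/2)\sqrt{\mu(S)}\,\sigma_t+15\sqrt a\,\frac{\zeta\sigma_t}{60}+2\varepsilon\le(1+\zeta)\sqrt{\mu(S)}\,\sigma_t.$$
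This contradiction proves $\mu(F_{t+1})\le a$. Applying (4.12) to $F_t\cup F_{t+1}$ now gives
$$\|q_{U\cup F_{t+1}}\|\le15\sqrt a\,\sigma_t+2\varepsilon\le16\sqrt a\,\sigma_t.$$
In particular, $\|h^{t+1}_{F_{t+1}}\|\le16\sqrt a\,\sigma_t\le\zeta\sigma_{t+1}/60$.

It remains to bound $\|h^{t+1}\|$. Let $\tau_i=(1+\zeta)\sqrt{\mu_i}\,\sigma_t$, and let $P$ be the set of $i\in T$ with $x_i^{t+1}=0$ and $|x_i|\le(1+\zeta)\tau_i$. The definition of $W$ gives
$$\|x_P\|^2\le(1+\zeta)^4\,\frac{2W(x)}m\,\sigma_t^2\le\frac{(1+\zeta)^4}{1+\xi}\sigma_t^2\le(1-2\zeta)^2\sigma_t^2.$$
If $i\in T\setminus P$ and $x_i^{t+1}=0$, then $|q_i|\ge|x_i|-\tau_i\ge\zeta|x_i|/2$. At every other index outside $P$, $h_i^{t+1}$ equals $q_i$ or $0$. Since $h^{t+1}$ is supported on $U\cup F_{t+1}$,
$$\|h^{t+1}\|\le(1-2\zeta)\sigma_t+\frac2\zeta\cdot16\sqrt a\,\sigma_t\le(1-\zeta)\sigma_t=\sigma_{t+1}.$$
This completes the induction. □

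### 4.5 Proof of Theorem 3.4

Assume $W=W(x)>0$, and let $\theta$ attain the supremum in (3.2). Put $S=\{i\in T:x_i^2\le\theta\lambda_i\}$ and $E=\|x_S\|^2=\theta W$. Write $X=X'+X''$, where $X'$ is the image of $x_S$ under the random signed permutation.

Take $\varepsilon=\sqrt E/(4C)$. Condition on a value of $X''$ for which the decoder succeeds with probability at least $1/2$. Because the signs are independent, $\mathbb E\|\Phi X'\|^2\le4E$. Hence, with probability at least $1/4$, the decoder succeeds and $\|\Phi X'\|\le4\sqrt E$.

The ball of radius $4\sqrt E$ in $\mathbb R^m$ is covered by at most $(1+32C)^m$ balls of radius $\varepsilon$. If the decoder succeeds and $\Phi X'$ is within $\varepsilon$ of a center $c$, then $X'$ is within $\sqrt E/4$ of $\Delta(c+\Phi X'')-X''$. Therefore
$$\tfrac14\le(1+32C)^m\pi,\qquad\pi:=\sup_{z\in\mathbb R^n}\mathbb P\big(\|X'-z\|\le\sqrt E/4\big).\tag{4.14}$$

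Let $Y'$ be a conditionally independent copy of $X'$. If both lie in one ball of radius $\sqrt E/4$, then $\langle X',Y'\rangle\ge7E/8$. By the Cauchy–Schwarz inequality, their common support $J$ then satisfies $\|X'_J\|^2\ge3E/4$. Consequently
$$\sum_{i\in J}\lambda_i\ge\|X'_J\|^2/\theta\ge3W/4.$$
Given $X'$, there are at most $2^k$ possible sets $J$.

Within $\widetilde T_j$, the support of $Y'$ is a uniform subset of the positions not occupied by $X''$, and it fills a fraction at most $\alpha_j$ of them. So a fixed set $J$ lies in $\operatorname{supp}Y'$ with probability at most $\exp(-\sum_{i\in J}\lambda_i)$. It follows that $\pi^2\le2^ke^{-3W/4}$. Substituting this in (4.14) gives
$$m\log(1+32C)\ge\tfrac38W-\tfrac k2\log2-\log4\ge\tfrac38W-2k.\qquad\square$$

### 4.6 Proof of Corollary 3.1

(a) Choose $x_i^2=\lambda_i$ for all $i\in T$ with $\lambda_i>0$. Then $W(x)=H$, so $K_p(x)=H$ by (3.6). Now apply Theorem 3.2.

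(b) The formula follows from (3.2) with $s=x_i^2/\theta$. Each part $\widetilde T_j$ contributes at most $W(x)$ to $H$, which gives $H\le LW(x)$. If $1\le|x_i|\le R$ on $T$, the sum in (3.2) lies between $\#\{i\in T:\lambda_i\ge R^2/\theta\}$ and $R^2\,\#\{i\in T:\lambda_i\ge1/\theta\}$. This proves the last claim.

(c) Here
$$k=2^L-1,\qquad H=L2^L\log2\ge k\log k,\qquad W(x)\le2^{L+1}\log2,\qquad n\le L\,2^{2^L}.$$
So $H/W(x)\ge L/2$ and $k+\log n+W(x)=O(k)$. Theorems 3.2(a) and 3.3, together with (3.6), give the positive statements.

For large $L$, Theorem 3.2(b) with $p=1$ and tolerance $\xi/2$ applies at $m=\lfloor(2-\xi)k\log k\rfloor$. Deleting rows only enlarges the kernel, so the failure persists for all smaller $m$. □
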